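\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathtools,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mes}{mes}

\title{Sharp Bahadur-type lower bounds in the whole zone of moderate deviation probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound with exact, rather than logarithmic, asymptotics for the moderate deviation probabilities of estimators of a multidimensional parameter. It holds for every estimator at almost every parameter value, covers the whole moderate deviation zone, and requires only finite Fisher information. The bound is attained for Gaussian shifts and for a class of log-concave location families. In smoother models the normal approximation is a lower bound for all deviations of order $o(n^{-1/4})$, and this range cannot be enlarged.
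\end{abstract}

\section{Introduction}

We observe an i.i.d.\ sample $X_1,\dots,X_n$ from a distribution $\PP_\theta$ on $(S,\mathcal B)$, where the unknown $\theta$ ranges over an open set $\Theta\subset\RR^d$. Fix a norm $\|\cdot\|$ on $\RR^d$ and a sequence $u_n>0$ with $u_n\to0$ and $nu_n^2\to\infty$. We ask how small an estimator $\hat\theta_n$ can make the probability
\[
R_n(\theta)=\PP_\theta(\|\hat\theta_n-\theta\|>u_n).
\]

Answers to such questions are either locally minimax or pointwise. For deviations of order $n^{-1/2}$ the minimax answer is the H\'ajek--Le Cam theorem \cite{ha}. Pointwise bounds in that zone hold outside a Lebesgue null set \cite{le,ba64}, and a weaker one-dimensional bound holds outside a countable set \cite{vo}. For fixed deviations the minimax theory is developed in \cite{ps}, the pointwise bound for consistent estimators is due to Bahadur \cite{ba60}, and Sievers \cite{si} found the best exponent for equivariant estimators of location.

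Efficiency in the intermediate zone was studied by Kallenberg \cite{ka} and Ermakov \cite{er03,er12}. Recently Ermakov \cite[Theorems 2.2 and 2.3]{er25} obtained a pointwise bound in this zone. If the Fisher information $I(\theta)$ is finite and $(\hat\theta_n-\theta)/u_n\to0$ in probability locally uniformly in $\theta$ ($u_n$-consistency), then for each open set $V$
\begin{equation}\label{old}
\PP_\theta(\hat\theta_n-\theta\in u_nV)\ge\exp\Bigl\{-\frac{nu_n^2}2\inf_{\tau\in V}\tau^TI(\theta)\tau+o(nu_n^2)\Bigr\}.
\end{equation}
Under further conditions, maximum likelihood and Bayes estimators attain this exponent \cite{er26}.

Inequality \eqref{old} leaves a factor $\exp\{o(nu_n^2)\}$ undetermined. The closest result with a factor $1+o(1)$ is \cite[Theorem 2.1]{er12}, which extends the one-dimensional theorem of \cite{er03}. It is a locally minimax bound, valid when $nu_n^{2+\gamma}\to0$ for some $\gamma\le1$, and hence at most for $u_n=o(n^{-1/3})$. It assumes a rate in the differentiability of the model, a moment of order $2+\gamma$ of the score, H\"older continuity of $I$, and a smooth unit sphere with nonvanishing curvature. For fixed deviations and asymptotically median unbiased estimators in exponential and curved exponential models, refined bounds are given in \cite{ak}.

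Our purpose is to obtain a pointwise bound with a factor $1+o(1)$ from finiteness of the Fisher information alone. Theorem~\ref{main} states that, for every estimator, every norm and every sequence $u_n$ in the zone,
\begin{equation}\label{new}
\limsup_{n\to\infty}\frac{R_n(\theta)}{B_n(\theta)}\ge1\qquad\text{for almost all }\theta .
\end{equation}
Here $B_n$ is an explicit integral over the unit sphere. It arises from the normal approximation when the quadratic form in the exponent is replaced by the Chernoff information. No consistency is assumed. The null set and the upper limit in \eqref{new} are unavoidable: even for $u_n$-consistent estimators, the remainder in \eqref{old} cannot be improved at every point, or for all large $n$, or for one-sided deviations. We also extend the minimax theorem of \cite{er12} to the whole zone, and show that in smooth models the normal approximation remains a lower bound for $u_n=o(n^{-1/4})$.

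The proof integrates two-point testing inequalities over the parameter, as in the method of Ziv and Zakai \cite{zz,bell}, and evaluates them by exponential tilting, as in \cite{ch,br}. Tests in a single direction can lose a factor $(nu_n^2)^{(d-1)/2}$. The new step is to add the inequalities for all directions without counting any error twice. This is possible because a sample at which two hypotheses are confused reveals the direction between them.

Subsection~\ref{s21} contains the assumption and the definition of $B_n$. The minimax bound and the basic inequality are given in Subsection~\ref{s22}, the pointwise bound in Subsection~\ref{s23}, and its normal form in Subsection~\ref{s24}. Subsection~\ref{s25} treats attainability and counterexamples. The basic inequality is proved in Section~\ref{s3}.

Positive constants $c,C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\mes$ for Lebesgue measure, $\one(A)$ for the indicator of $A$ and $\Phi$ for the standard normal distribution function. We abbreviate $u=u_n$ and $N=nu_n^2$.

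\section{Sharp lower bounds for parametric estimation}

\subsection{Main assumption}\label{s21}

Let $\PP_\theta$ have density $f(\cdot,\theta)$ with respect to a probability measure $\mu$. Put $r_\theta=f^{1/2}(\cdot,\theta)$, and let $\|\cdot\|_2$ be the norm of $\mathbb L_2(\mu)$. The following condition is assumed throughout. It is the condition of finite Fisher information from \cite{er25}, imposed at each point.

\medskip\noindent\textbf{A.} For each $\theta\in\Theta$ there is a function $\phi_\theta:S\to\RR^d$ such that $\dot r_\theta=\phi_\theta r_\theta$ is square integrable, the remainder
\[
\Delta_\theta(h)=r_{\theta+h}-r_\theta-h^T\dot r_\theta
\]
satisfies $\|\Delta_\theta(h)\|_2=o(|h|)$ as $h\to0$, and $I(\theta)=4\int\dot r_\theta\dot r_\theta^T\,d\mu$ is positive definite.
\medskip

Differentiating $\|r_\theta\|_2^2=1$ gives $\EE_\theta\phi_\theta=0$. The map $\theta\mapsto r_\theta$ is continuous, and $\theta\mapsto\dot r_\theta$ is Borel with separable range. We fix jointly measurable versions of both.

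Call a compact set $F\subset\Theta$ \emph{regular} if the restriction of $\dot r$ to $F$ is continuous and $\sup_{\theta\in F}\|\Delta_\theta(h)\|_2=o(|h|)$. One-point sets are regular. By the theorems of Lusin and Egorov, every Borel set $A\subset\Theta$ of finite measure contains regular sets of measure arbitrarily close to $\mes A$.

Put $|h|_\theta^2=h^TI(\theta)h$ and $\Sigma=\{\tau:\|\tau\|=1\}$. Let $m$ be the measure on $\Sigma$ for which $dx=\rho^{d-1}d\rho\,m(d\tau)$ in the coordinates $x=\rho\tau$, and set
\[
b_n(\theta,\tau)=(2\pi)^{-d/2}N^{d/2-1}(\det I(\theta))^{1/2}\,|\tau|_\theta^{-2}.
\]
The normal approximation to $R_n(\theta)$ is $\Gamma_n(\theta)=\PP(\|I^{-1/2}(\theta)Y\|>N^{1/2})$, where $Y$ is standard normal in $\RR^d$. Integration over $\rho$ shows that, uniformly on regular sets,
\begin{equation}\label{gauss}
\Gamma_n(\theta)=(1+o(1))\int_\Sigma b_n(\theta,\tau)\exp\{-N|\tau|_\theta^2/2\}\,m(d\tau).
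\end{equation}
The Hellinger transform and the Chernoff information are
\[
H_\lambda(\theta,\theta')=\int r_\theta^{2-2\lambda}r_{\theta'}^{2\lambda}\,d\mu,\qquad
\CC(\theta,\theta')=-\inf_{0<\lambda<1}\log H_\lambda(\theta,\theta').
\]
Our lower bound is
\begin{equation}\label{B}
B_n(\theta)=\int_\Sigma b_n(\theta,\tau)\,e^{-n\CC_n(\theta,\tau)}\,m(d\tau),\qquad
\CC_n(\theta,\tau)=\sup_{\|t-\theta\|\le2u}\CC(t-u\tau,t+u\tau).
\end{equation}
On each compact subset of $\Theta$ it is defined and positive for large $n$. It is Borel, since $\CC_n$ is lower semicontinuous. In a location family the supremum in \eqref{B} is redundant.

We shall need some expansions for close parameter values. Define
\[
\omega(x)=x^2\min(1,|x|),\qquad
\kappa(\theta,\theta')=\int\frac{|r_{\theta'}-r_\theta|^3}{r_{\theta'}+r_\theta}\,d\mu\quad(0/0=0).
\]
Note that $\omega(x+y)\le8\omega(x)+8\omega(y)$, and that $\omega(x)\le|x|^p$ for $2\le p\le3$. For $\theta'=\theta+h$, put $g=r_{\theta'}/r_\theta-1$ and $\xi=2\log(1+g)$ on $\{r_\theta>0\}$. Since $|g|/(2+g)\le\min(1,|g|)\le3|g|/(2+g)$,
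\begin{equation}\label{kap}
\tfrac13\EE_\theta\omega(g)\le\kappa(\theta,\theta')\le8\|\Delta_\theta(h)\|_2^2+8\EE_\theta\omega(h^T\phi_\theta).
\end{equation}
Let $Q_\lambda$ be the distribution with density $q_\lambda=r_\theta^{2-2\lambda}r_{\theta'}^{2\lambda}/H_\lambda(\theta,\theta')$. The first two derivatives of $\log H_\lambda$ in $\lambda$ are the mean and the variance of $\xi$ under $Q_\lambda$.

\begin{lemma}\label{exp}
Let $F$ be regular and $M>0$. As $u\to0$, uniformly in $\theta\in F$, in $\lambda\in[1/4,3/4]$, and in points $t,t',\theta'=\theta+h$ within distance $Mu$ of $\theta$,
\begin{gather}
\log H_\lambda(t,t')=-\tfrac12\lambda(1-\lambda)|t'-t|_\theta^2+o(u^2),\label{H}\\
\|\xi q_\lambda^{1/2}-2h^T\dot r_\theta\|_2=o(u),\qquad \EE_{Q_\lambda}\xi=O(u^2),\qquad \EE_{Q_\lambda}\omega(\xi)=o(u^2).\label{xi}
\end{gather}
\end{lemma}

\begin{proof}
We first show that $\kappa(t,t')=o(u^2)$. By compactness it suffices to consider sequences along which $\theta\to\theta_*\in F$, $(t'-t)/u\to v$, and $r_t,r_{t'}\to r_{\theta_*}$ almost everywhere. Regularity gives $(r_{t'}-r_t)/u\to v^T\dot r_{\theta_*}$ in $\mathbb L_2$. The factor $|r_{t'}-r_t|/(r_{t'}+r_t)$ is at most one and tends to zero on $\{r_{\theta_*}>0\}$, while $\dot r_{\theta_*}$ vanishes off this set. Hence $\kappa(t,t')/u^2\to0$.

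By homogeneity and Taylor's formula, for $x,y\ge0$,
\[
(1-\lambda)x^2+\lambda y^2-x^{2-2\lambda}y^{2\lambda}=2\lambda(1-\lambda)(x-y)^2+O\bigl(|x-y|^3/(x+y)\bigr).
\]
Integration gives
\begin{equation}\label{H2}
1-H_\lambda(t,t')=2\lambda(1-\lambda)\|r_{t'}-r_t\|_2^2+O(\kappa(t,t')),
\end{equation}
and \eqref{H} follows. For $g\ge-1$ we have, extending by continuity at $g=-1$,
\[
\bigl((1+g)^\lambda\xi-2g\bigr)^2+(1+g)^{2\lambda}\omega(\xi)\le C\omega(g),\qquad |(1+g)^{2\lambda}\xi-2g|\le Cg^2.
\]
These inequalities imply \eqref{xi}, because $\EE_\theta\omega(g)=o(u^2)$ by \eqref{kap} and $2\EE_\theta g=-\|r_{\theta'}-r_\theta\|_2^2$.
\end{proof}

By \eqref{H} and convexity in $\lambda$, we have $\CC_n(\theta,\tau)=u^2|\tau|^2_\theta/2+o(u^2)$. Thus, uniformly on regular sets,
\begin{equation}\label{logB}
\log B_n(\theta)=-\frac N2\min_{\tau\in\Sigma}|\tau|_\theta^2+o(N).
\end{equation}
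So $B_n$ has the exponent of \eqref{old} with $V=\{\|\tau\|>1\}$.

\subsection{Locally asymptotically minimax lower bound}\label{s22}

\begin{theorem}\label{minimax}
Let $\theta\mapsto\dot r_\theta$ be continuous in a neighborhood of $\theta_0$. Let $\delta_n\to0$ and $\delta_n/u_n\to\infty$. Then every estimator satisfies
\[
\liminf_{n\to\infty}\sup_{\|\theta-\theta_0\|\le\delta_n}\frac{R_n(\theta)}{B_n(\theta)}\ge1 .
\]
\end{theorem}

This contains Theorem 2.1 of \cite{er12}. Indeed, under the conditions of that theorem, \eqref{kap} and \eqref{H2} give $n\CC_n(\theta,\tau)=N|\tau|^2_{\theta_0}/2+O(N\delta_n^\gamma)$. If $nu^{2+\gamma}\to0$ and $\delta_n/u$ grows slowly enough, then $B_n(\theta)=(1+o(1))\Gamma_n(\theta_0)$.

All our lower bounds are deduced from one inequality, which is proved in Section~\ref{s3}.

\begin{theorem}\label{basic}
Let $F$ be regular, let $A_n\subset F$ be Borel sets, and let $w_n$ be positive Borel functions on $A_n$ such that
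\begin{equation}\label{w}
\log w_n(\theta')-\log w_n(\theta)=o(N)
\end{equation}
uniformly in $\theta,\theta'\in A_n$ with $\|\theta'-\theta\|=2u$. Put
\[
\Psi_n(\theta,\theta')=\inf_{0<\lambda<1}w_n(\theta)^{1-\lambda}w_n(\theta')^\lambda H_\lambda(\theta,\theta')^n .
\]
Then, uniformly over all estimators,
\begin{equation}\label{bas}
\int_{A_n}w_nR_n\,d\theta\ge(1-o(1))\iint\limits_{t\pm u\tau\in A_n}b_n(t-u\tau,\tau)\,\Psi_n(t-u\tau,t+u\tau)\,dt\,m(d\tau).
\end{equation}
\end{theorem}

Here $t\pm u\tau\in A_n$ means that both points belong to $A_n$. Let $\varphi(\lambda)$ be the logarithm of the expression minimized in $\Psi_n$. It is convex on $(0,1)$. By Lemma~\ref{exp} and \eqref{w}, for $\theta'-\theta=2u\tau$ and $\lambda\in[1/4,3/4]$,
\begin{equation}\label{phi}
\varphi(\lambda)=\log w_n(\theta)-2\lambda(1-\lambda)N|\tau|_\theta^2+o(N),\qquad\varphi''(\lambda)\ge cN .
\end{equation}
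Hence $\varphi$ has a unique minimizer for large $n$, and this minimizer tends to $1/2$ uniformly.

Let $U_n=\{k:\|k\|\le u/2\}$. For a Borel set $A$, define
\[
\chi_n(A)=\int_A\ \inf_{\tau\in\Sigma}\frac{\mes\{t\in s+U_n:\ t\pm u\tau\in A\}}{\mes U_n}\,ds .
\]
By Fubini's theorem, every Borel function $G\ge0$ satisfies
\begin{equation}\label{avg}
\int G(t)\,dt\ge\frac1{\mes U_n}\int_A\int_{s+U_n}G(t)\,dt\,ds .
\end{equation}

\begin{lemma}\label{chi}
If $F$ is regular and $A_n\subset F$ are Borel sets, then
\[
\int_{A_n}\frac{R_n}{B_n}\,d\theta\ge(1-o(1))\chi_n(A_n).
\]
\end{lemma}

\begin{proof}
Take $w_n=1/B_n$. Condition \eqref{w} follows from \eqref{logB} and the continuity of $I$ on $F$. For $s\in A_n$ put
\[
e_s(\tau)=b_n(s,\tau)\inf_{t\in s+U_n}\exp\{-n\CC(t-u\tau,t+u\tau)\}.
\]
Let $t\in s+U_n$ and $t\pm u\tau\in A_n$. The ball of radius $2u$ about either point $t\pm u\tau$ contains $s+U_n$. Therefore $B_n(t\pm u\tau)\le(1+o(1))\int e_s\,dm$. It follows that the integrand in \eqref{bas} is at least $(1-o(1))e_s(\tau)/\int e_s\,dm$. The ratio $e_s/\int e_s\,dm$ is a probability density on $\Sigma$ which does not depend on $t$, so \eqref{avg} gives the assertion.
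\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
A small closed ball about $\theta_0$ is regular. For $A_n=\{\|\theta-\theta_0\|\le\delta_n\}$, the integrand of $\chi_n(A_n)$ equals one whenever $\|s-\theta_0\|\le\delta_n-3u/2$. Thus $\chi_n(A_n)/\mes A_n\to1$, and Lemma~\ref{chi} applies.
\end{proof}

\subsection{Bahadur efficiency. The whole moderate deviation zone}\label{s23}

The next theorem is the main result. It uses no condition beyond \textbf{A}.

\begin{theorem}\label{main}
Let $u_n\to0$ and $nu_n^2\to\infty$, and let $\hat\theta_n$ be an arbitrary estimator. For every Borel set $A$ with compact closure in $\Theta$,
\begin{equation}\label{m1}
\liminf_{n\to\infty}\int_A\frac{\PP_\theta(\|\hat\theta_n-\theta\|>u_n)}{B_n(\theta)}\,d\theta\ge\mes A .
\end{equation}
Consequently, for almost all $\theta\in\Theta$,
\begin{equation}\label{m2}
\limsup_{n\to\infty}\frac{\PP_\theta(\|\hat\theta_n-\theta\|>u_n)}{B_n(\theta)}\ge1 .
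\end{equation}
The same is true along any prescribed subsequence of sample sizes.
\end{theorem}

For $d=1$ and the usual absolute value, the bound is
\[
B_n(\theta)=\frac{2\exp\{-n\CC_n(\theta,1)\}}{(2\pi nI(\theta))^{1/2}\,u_n}.
\]
For an equivariant estimator in a location family of any dimension, $R_n/B_n$ does not depend on $\theta$. In that case \eqref{m1} gives $\liminf R_n(\theta)/B_n(\theta)\ge1$ at every point.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $F\subset A$ be regular. The integrand of $\chi_n(F)$ is at least
\[
1-2\mes\bigl((s+3U_n)\setminus F\bigr)/\mes U_n .
\]
By the Lebesgue density theorem, this tends to one for almost all $s\in F$. Hence $\chi_n(F)\to\mes F$. We apply Lemma~\ref{chi} and let $\mes F$ approach $\mes A$ to obtain \eqref{m1}.

Suppose that \eqref{m2} fails, along a given subsequence, on a set of positive measure. Then there are $\varepsilon>0$, $n_0$ and a compact set $A$ of positive measure on which $R_n/B_n\le1-\varepsilon$ for all $n\ge n_0$ in that subsequence. This contradicts \eqref{m1}.
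\end{proof}

\subsection{Bahadur efficiency. The zone of normal approximation}\label{s24}

If $I$ is not constant, the supremum in \eqref{B} typically changes the exponent by a quantity of order $nu^3$. A different choice of weights in Theorem~\ref{basic} removes this loss. For $0<\gamma\le2$ we use the following condition.

\medskip\noindent$\mathbf D_\gamma$\textbf{.} As $h\to0$, uniformly on compact subsets of $\Theta$,
\[
\|\Delta_\theta(h)\|_2^2=O(|h|^{2+\gamma}),\qquad I(\theta+h)+I(\theta-h)-2I(\theta)=O(|h|^\gamma).
\]

For $\gamma\le1$ this follows from conditions (2.1) and (2.4) of \cite{er12}. Condition $\mathbf D_2$ holds if $\theta\mapsto r_\theta$ is three times continuously differentiable in $\mathbb L_2$.

\begin{theorem}\label{normal}
Assume $\mathbf D_\gamma$ with $0<\gamma\le2$. If $nu_n^2\to\infty$ and $nu_n^{2+\gamma}\to0$, then \eqref{m1} and \eqref{m2} hold for every estimator with $\Gamma_n$ in place of $B_n$.
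\end{theorem}

\begin{proof}
All estimates below are uniform on compact subsets of $\Theta$.

\emph{Step 1. Consequences of $\mathbf D_\gamma$.} The identity
\[
k^T(\dot r_{\theta+h}-\dot r_\theta)=\Delta_\theta(h+k)-\Delta_\theta(h)-\Delta_{\theta+h}(k),
\]
applied with $|k|=|h|$, shows that $\dot r$ and $I$ are H\"older continuous of order $\gamma/2$. In particular, all compact sets are regular.

Since $r_{\theta\pm h}\ge0$, on the set $\{|h^T\phi_\theta|>2\}$ one of the values $\Delta_\theta(\pm h)$ is at least $|h^T\dot r_\theta|/2$. Take $h$ of length $2/y$ along the $j$th coordinate axis. This gives $\EE_\theta[\phi_{\theta,j}^2\one(|\phi_{\theta,j}|>y)]\le Cy^{-\gamma}$ for large $y$. Thus $\EE_\theta|\phi_\theta|^{2+\gamma/2}\le C$, and \eqref{kap} yields
\begin{equation}\label{kap2}
\kappa(\theta,\theta+h)=O(|h|^{2+\gamma/2}).
\end{equation}

\emph{Step 2. The weights.} Let $J(\theta)$ be the logarithm of the integral in \eqref{gauss}. Put $w_n=e^{-J}$ and
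\[
p_\theta(\tau)=b_n(\theta,\tau)\exp\{-N|\tau|_\theta^2/2-J(\theta)\},\qquad D(t,h)=J(t+h)+J(t-h)-2J(t).
\]
Each $p_\theta$ is a probability density with respect to $m$, and $|J|\le CN$. Let $\theta=t-u\tau$ and $\theta'=t+u\tau$. Then $J(\theta')-J(\theta)=O(Nu^{\gamma/2})$, so \eqref{w} holds. Moreover,
\[
\frac{\partial H_\lambda}{\partial\lambda}\Big|_{\lambda=1/2}=\int\Bigl(2r_\theta r_{\theta'}\log\frac{r_{\theta'}}{r_\theta}+r_\theta^2-r_{\theta'}^2\Bigr)d\mu=O(\kappa(\theta,\theta')),
\]
because $2xy\log(y/x)+x^2-y^2$ is continuous for $x,y\ge0$, is homogeneous of degree two, and vanishes to third order at $x=y$. By \eqref{kap2}, $\varphi'(1/2)=O(Nu^{\gamma/2})$. Now \eqref{phi} gives
\[
\log\Psi_n(\theta,\theta')\ge\varphi(1/2)-CNu^\gamma=\varphi(1/2)-o(1).
\]
We have $H_{1/2}=1-\|r_{\theta'}-r_\theta\|_2^2/2$. By the Cauchy--Schwarz inequality and $\mathbf D_\gamma$,
\[
\|r_{\theta'}-r_\theta\|_2^2\le\frac{u^2}2\int_{-1}^1|\tau|^2_{t+yu\tau}\,dy=u^2|\tau|_t^2+O(u^{2+\gamma}).
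\]
Since $nu^{2+\gamma}\to0$ and $nu^4\to0$, we conclude that
\begin{equation}\label{low}
b_n(\theta,\tau)\Psi_n(\theta,\theta')\ge(1-o(1))\,p_t(\tau)\,e^{-D(t,u\tau)/2}.
\end{equation}

\emph{Step 3. The second difference is small on average.} For $\|h\|\le2u$, the condition on $I$ gives
\begin{equation}\label{aff}
\int(p_{t+h}\,p_{t-h})^{1/2}dm=\exp\{-D(t,h)/2+o(1)\}.
\end{equation}
The left side is at most one, so $D(t,h)\ge-o(1)$. For a smooth function $\eta\ge0$ with compact support in $\Theta$,
\[
\int D(t,h)\eta(t)\,dt=\int J(t)\bigl(\eta(t+h)+\eta(t-h)-2\eta(t)\bigr)dt=O(Nu^2)=o(1).
\]
Therefore $\sup_{\|h\|\le2u}\int_F|D(t,h)|\,dt\to0$ for every compact $F\subset\Theta$. For $\|h\|,\|k\|\le u$,
\[
D(t,h+k)+D(t,h-k)-2D(t,h)=D(t+h,k)+D(t-h,k)\ge-o(1).
\]
Average this inequality over $k$. We find that $D^*(t)=\sup_{\|h\|\le u}|D(t,h)|$ is at most $o(1)$ plus $2^d$ times the mean of $|D(t,k)|$ over $\|k\|\le2u$. Hence
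\begin{equation}\label{Dstar}
\int_FD^*(t)\,dt\to0 .
\end{equation}
By \eqref{aff}, $\int|p_{s+k}-p_s|\,dm\le2(D^*(s+k/2)+o(1))^{1/2}$ for $k\in U_n$. Thus
\begin{equation}\label{tv}
\sup_{k\in U_n}\int_A\int_\Sigma|p_{s+k}-p_s|\,dm\,ds\to0 .
\end{equation}

\emph{Step 4. Conclusion.} Insert \eqref{low} in \eqref{bas} with $A_n=A$. By \eqref{Dstar}, the exponential factor can be dropped at a cost $o(1)$. Apply \eqref{avg}, and use \eqref{tv} to replace $p_t$ by $p_s$. This gives $\int_Aw_nR_n\,d\theta\ge\chi_n(A)-o(1)$. As before, $\chi_n(A)\to\mes A$, and $w_n\Gamma_n\to1$ by \eqref{gauss}. The almost everywhere statement follows as in Theorem~\ref{main}.
\end{proof}

\subsection{Attainability and counterexamples}\label{s25}

For a Gaussian shift, in any dimension and for any norm, the sample mean has $R_n=\Gamma_n=(1+o(1))B_n$. The bound is also attained in non-Gaussian models, throughout the zone. We use the likelihood ratio estimator that appears in the work of Huber \cite{hu} and Sievers \cite{si}.

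\begin{theorem}\label{attain}
Let $f(x,\theta)=\prod_{j=1}^df_0(x_j-\theta_j)$, where $f_0$ is a positive log-concave density on $\RR$ with finite Fisher information $I_0$. Let $\|\cdot\|$ be the maximum norm. Let $\hat\theta_{nj}$ be the midpoint of the set of zeros of
\begin{equation}\label{est}
t\mapsto\sum_{i=1}^n\log\frac{f_0(X_{ij}-t-u)}{f_0(X_{ij}-t+u)} .
\end{equation}
Then $R_n(\theta)/B_n(\theta)\to1$ for all $\theta$, whenever $u_n\to0$ and $nu_n^2\to\infty$.
\end{theorem}

\begin{proof}
Condition \textbf{A} holds because $f_0^{1/2}$ has a square integrable derivative. The function \eqref{est} is continuous and nonincreasing, and it changes sign. So the estimator is well defined and equivariant, and $\liminf R_n/B_n\ge1$ by \eqref{m1}.

Let $\CC_0(y)$ be the Chernoff information between the shifts of $f_0$ by $y$ and $-y$. In the one-dimensional family, let $\Lambda$ be the log-likelihood ratio of the sample for $2u$ against $0$, and let $\lambda$ minimize $H_\lambda(0,2u)$. By monotonicity of \eqref{est}, the probability that a given coordinate errs by more than $u$ is at most
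\[
\PP_0(\Lambda\ge0)+\PP_{2u}(\Lambda\le0)
=e^{-n\CC_0(u)}\,\EE_{Q_\lambda}\bigl[e^{-\lambda\Lambda}\one(\Lambda\ge0)+e^{(1-\lambda)\Lambda}\one(\Lambda\le0)\bigr].
\]
Apply Lemma~\ref{llt} below with $w_n=1$, using part (i) on $|\Lambda|\le M$ and part (ii) on unit intervals outside this range. The expectation equals $(2+o(1))(2\pi NI_0)^{-1/2}$. Hence
\[
R_n\le(2d+o(1))(2\pi NI_0)^{-1/2}e^{-n\CC_0(u)}.
\]

On the other hand, $\CC_n(\theta,\tau)\le\sum_j\CC_0(u\tau_j)$, and $\CC_0(y)=(1+o(1))I_0y^2/2$ as $y\to0$. The measure $m$ is the surface measure on the $2d$ faces of the cube. On the face $\tau_1=1$, substitute $\tau_j=N^{-1/2}y_j$ for $j\ge2$. By Fatou's lemma, this face contributes at least $(1-o(1))(2\pi NI_0)^{-1/2}e^{-n\CC_0(u)}$ to $B_n$. The same holds for each face, so $\limsup R_n/B_n\le1$.
\end{proof}

For example, the Laplace density $f_0(x)=e^{-|x|}/2$ with $d=1$ has
\[
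B_n=\Bigl(\frac{2}{\pi nu^2}\Bigr)^{1/2}(1+u)^ne^{-nu}.
\]
This is equivalent to $\Gamma_n$ only when $nu^3\to0$. We do not claim that $B_n$ is attained in every model.

\begin{example}[The range $o(n^{-1/4})$ in Theorem~\ref{normal} is maximal]
Let $X_i$ be normal with mean $\sin\theta$ and variance one, where $|\theta|<\pi/2$. Then $\mathbf D_2$ holds and $\Gamma_n(\theta)=2\Phi(-n^{1/2}u\cos\theta)$. Put $\hat\theta_n=\arcsin(\bar X\cos u)$, with the argument truncated to $[-1,1]$. Since $\sin(\theta\pm u)/\cos u=\sin\theta\pm\cos\theta\tan u$, for large $n$ we have
\[
R_n(\theta)=2\Phi(-n^{1/2}\cos\theta\tan u)=\Gamma_n(\theta)\exp\bigl\{-(\tfrac13+o(1))nu^4\cos^2\theta+o(1)\bigr\}.
\]
If $\liminf nu_n^4>0$, the normal bound fails at every $\theta$.
\end{example}

\begin{example}[The form of \eqref{m2} is necessary]
Let $X_i$ be normal with mean $\theta\in\RR$ and variance one. Let $\varepsilon_n\to0$ arbitrarily slowly, with $\varepsilon_nN\to\infty$. For large $n$, the function
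\[
T_n(t)=t+\varepsilon_nu\sin\bigl(\pi t/(2u)+\alpha_n\bigr)
\]
is increasing. The estimator $\hat\theta_n=T_n^{-1}(\bar X)$ is $u_n$-consistent, and
\[
R_n(\theta)=2\Phi\Bigl(-N^{1/2}\bigl[1+\varepsilon_n\cos(\pi\theta/(2u)+\alpha_n)\bigr]\Bigr).
\]
Whenever the cosine is at least $1/2$, we have $R_n(\theta)\le\Gamma_n(\theta)e^{-\varepsilon_nN/2}$. If $\alpha_n=0$, this happens at $\theta=0$ for all large $n$, so exceptional points exist.

Now draw the $\alpha_n$ independently and uniformly from $[0,2\pi]$. By the Borel--Cantelli lemma and Fubini's theorem, there is a realization for which the same inequality holds infinitely often at almost every $\theta$. So the upper limit in \eqref{m2} cannot be replaced by a lower limit.

Finally, the $u_n$-consistent estimator $\bar X-\varepsilon_nu$ has, at every $\theta$, a right tail at most $e^{-\varepsilon_nN}$ times that of $\bar X$. So the one-sided case of \eqref{old} has no sharp version.
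\end{example}

\section{Proof of the basic inequality}\label{s3}

We work under the assumptions of Theorem~\ref{basic}. Call $(\theta,\tau)$, with $\tau\in\Sigma$, a \emph{pair} if $\theta\in A_n$ and $\theta'=\theta+h\in A_n$, where $h=2u\tau$. For a pair, let $\lambda$ be the minimizer of $\varphi$, and put $Q=Q_\lambda$ and $q=q_\lambda$. These objects depend measurably on the pair. The reversed pair $(\theta',-\tau)$ has minimizer $1-\lambda$ and the same $Q$.

Let $L_\theta=\prod_if(X_i,\theta)$, and put
\[
\Lambda=\log\frac{w_n(\theta')L_{\theta'}}{w_n(\theta)L_\theta},\qquad\sigma=2N^{1/2}|\tau|_\theta .
\]
The equation $\varphi'(\lambda)=0$ means that $\Lambda=\sum_i(\xi(X_i)-\EE_Q\xi)$. We also have the identity of measures
\begin{equation}\label{tilt}
\min\{w_n(\theta)L_\theta,\,w_n(\theta')L_{\theta'}\}\,d\mu^n=\Psi_n(\theta,\theta')\min\{e^{-\lambda\Lambda},e^{(1-\lambda)\Lambda}\}\,dQ^n .
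\end{equation}

We need estimates that are uniform over pairs. By compactness, it suffices to prove them along any subsequence of sample sizes and any pairs with $\theta\to\theta_*\in F$ and $\tau\to\tau_*$. All limits below refer to such a sequence, and an asterisk marks objects attached to $\theta_*$.

\subsection{Truncated scores}

Put $\psi_\theta=2I^{-1/2}(\theta)\phi_\theta$. Under $\PP_\theta$ it has mean zero and unit covariance matrix. For a pair, define
\begin{gather*}
G=\{r_\theta>0,\ |g|\le u^{1/2},\ |\psi_\theta|\le u^{-1/2}\},\qquad
\zeta=\bigl(\psi_\theta-\EE_Q[\psi_\theta\mid G]\bigr)\one(G),\\
Z=Z_{\theta,\tau}=n^{-1/2}\sum_{i=1}^n\zeta(X_i).
\end{gather*}
Then $\EE_Q\zeta=0$ and $|\zeta|\le2u^{-1/2}$. A tilde marks objects attached to a second pair $(\theta,\tilde\tau)$ with the same first point. The case $\tilde\tau=\tau$ is allowed.

\begin{lemma}\label{score}
Uniformly in $\tilde\tau$, both $\tilde\zeta r_\theta$ and $\tilde\zeta q^{1/2}$ converge to $\psi_*r_*$ in $\mathbb L_2$, and
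\begin{equation}\label{mean}
\EE_Q\tilde\zeta=I^{1/2}(\theta)(\lambda h-\tilde\lambda\tilde h)+o(|\lambda h-\tilde\lambda\tilde h|).
\end{equation}
\end{lemma}

\begin{proof}
Since $|(1+g)^\lambda-1|\le|g|$, we have $\|q^{1/2}-r_\theta\|_2=O(u)$, and likewise for $\tilde q$. So the products of a function bounded by $2u^{-1/2}$ with $r_\theta$, $q^{1/2}$ and $\tilde q^{1/2}$ differ by $O(u^{1/2})$ in $\mathbb L_2$.

Chebyshev's inequality gives $\PP_\theta(\tilde G)=1-O(u)$. Hence $\PP_*(\tilde G)\to1$ and $\tilde Q(\tilde G)\to1$. By regularity, $\psi_\theta r_\theta\to\psi_*r_*$, and therefore $\psi_\theta\one(\tilde G)r_\theta\to\psi_*r_*$. It follows that $\EE_{\tilde Q}[\psi_\theta\mid\tilde G]\to\EE_*\psi_*=0$. This proves the first assertion.

Since $\EE_{\tilde Q}\tilde\zeta=0$,
\begin{equation}\label{diff}
H_\lambda(\theta,\theta')\,\EE_Q\tilde\zeta=\EE_\theta\bigl[\tilde\zeta\,\bigl((1+g)^{2\lambda}-(1+\tilde g)^{2\tilde\lambda}\bigr)\bigr].
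\end{equation}
On $\tilde G$, for all values $g\ge-1$, the difference of powers equals
\[
2\lambda(g-\tilde g)+2(\lambda-\tilde\lambda)\tilde g+O\bigl(u^{1/2}|g-\tilde g|+u^{1/2}|\lambda-\tilde\lambda||\tilde g|+(g-\tilde g)^2\bigr).
\]
Put $\delta=|h-\tilde h|+u|\lambda-\tilde\lambda|$. Both $\theta$ and $\theta+\tilde h$ lie in $F$. Therefore, in $\mathbb L_2$,
\[
(g-\tilde g)r_\theta=(h-\tilde h)^T\dot r_*+o(|h-\tilde h|),\qquad\tilde gr_\theta=\tilde h^T\dot r_*+o(u).
\]
The remainder term thus contributes $O(u^{1/2}\delta+u^{-1/2}\delta^2)=o(\delta)$ to \eqref{diff}. As $2\int\psi_*r_*\dot r_*^T\,d\mu=I^{1/2}(\theta_*)$, the linear terms contribute $I^{1/2}(\theta_*)(\lambda h-\tilde\lambda\tilde h)+o(\delta)$.

It remains to check that $\delta\le C|\lambda h-\tilde\lambda\tilde h|$. Since $\|h\|=\|\tilde h\|=2u$, we have $2u|\lambda-\tilde\lambda|\le\|\lambda h-\tilde\lambda\tilde h\|$. The identity $\lambda(h-\tilde h)=\lambda h-\tilde\lambda\tilde h-(\lambda-\tilde\lambda)\tilde h$ then bounds $|h-\tilde h|$.
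\end{proof}

\subsection{A local limit theorem}

For $M>0$, define a finite measure on the sample space by
\[
\QQ_M(E)=(2\pi)^{1/2}\sigma\,Q^n(E\cap\{|\Lambda|\le M\}).
\]
Put $v_*=I^{1/2}(\theta_*)\tau_*/|\tau_*|_{\theta_*}$. The next proof uses the classical device of a kernel with compactly supported Fourier transform \cite[Section 10.4]{bre}. No nonlattice condition is needed, because the summands of $\Lambda$ are small.

\begin{lemma}\label{llt}
\textup{(i)} The image of $\QQ_M$ under $(\Lambda,Z)$ converges weakly to the product of Lebesgue measure on $[-M,M]$ and the standard normal law on the hyperplane $v_*^\perp$.

\textup{(ii)} If $\Lambda_j$ consists of $j\ge n/3$ of the centered summands of $\Lambda$, then
\[
\sup_yQ^n(|\Lambda_j-y|\le M)\le C_M/\sigma .
\]

\textup{(iii)} Let $W=n^{-1/2}\sum_i\eta(X_i)$, where $\eta:S\to\RR^d$ satisfies $\EE_Q\eta=0$, $|\eta|\le6u^{-1/2}$ and $\EE_Q|\eta|^2\le1$. Then
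\[
\int|W|^{2d}\,d\QQ_M\le C_M\EE_Q|\eta|^2 .
\]
\end{lemma}

\begin{proof}
Fix $z\in\RR^d$, let $t$ range over a bounded interval, and put $Y=t(\xi-\EE_Q\xi)+n^{-1/2}z^T\zeta$. By \eqref{xi}, $(\xi-\EE_Q\xi)q^{1/2}/|h|_\theta\to v_*^T\psi_*r_*$ in $\mathbb L_2$. Together with Lemma~\ref{score}, this gives
\[
n\EE_QY^2=|t\sigma v_*+z|^2+o(1+t^2\sigma^2).
\]
By \eqref{xi} and the bound $n^{-1/2}|\zeta|\le2(nu)^{-1/2}\to0$, we also have $n\EE_Q\omega(Y)=o(1+t^2\sigma^2)$. Since $|e^{iy}-1-iy+y^2/2|\le\omega(y)$ and $\EE_QY^2\to0$, it follows that, uniformly in $t$,
\begin{equation}\label{cf}
n\log\EE_Qe^{iY}=-\tfrac12|t\sigma v_*+z|^2+o(1+t^2\sigma^2).
\end{equation}

The kernel $K(y)=(M\sin(y/M)/y)^2$ is nonnegative, and it is positive on $[-M,M]$. It has the form $K(y)=\int\hat K(t)e^{ity}dt$ with $\hat K$ continuous and compactly supported. For $s\in\RR$, \eqref{cf} and dominated convergence in the variable $t\sigma$ give
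\begin{align*}
(2\pi)^{1/2}\sigma\,\EE_Q\bigl[K(\Lambda)e^{is\Lambda+iz^TZ}\bigr]
&=(2\pi)^{1/2}\sigma\int\hat K(t-s)(\EE_Qe^{iY})^n\,dt\\
&\to2\pi\hat K(-s)\exp\bigl\{-\tfrac12\bigl(|z|^2-(v_*^Tz)^2\bigr)\bigr\}.
\end{align*}
The limit is the Fourier transform of the product of $K(y)\,dy$ and the standard normal law on $v_*^\perp$. L\'evy's continuity theorem gives weak convergence of the corresponding finite measures. Restricting to $[-M,M]$ and dividing by $K$, we obtain (i).

Similarly, \eqref{cf} with $z=0$ gives
\[
\EE_QK(\Lambda_j-y)\le\int|\hat K(t)|e^{-ct^2\sigma^2}dt\le C_M/\sigma,
\]
which proves (ii).

For (iii), split the sample into two parts of size at least $n/3$, and write $W=W_1+W_2$ accordingly. Condition on the part defining $W_l$ and apply (ii) to the other part. This gives $\int|W_l|^{2d}d\QQ_M\le C_M\EE_Q|W_l|^{2d}$. By Rosenthal's inequality \cite{ro}, applied to each coordinate,
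\[
\EE_Q|W_l|^{2d}\le C\bigl[(\EE_Q|\eta|^2)^d+n^{1-d}\EE_Q|\eta|^{2d}\bigr]\le C\EE_Q|\eta|^2 .\qedhere
\]
\end{proof}

\subsection{Summation over directions}

Fix $0<a\le1$. Let $V_a$ be the volume of a ball of radius $a$ in $\RR^{d-1}$, with $V_a=1$ if $d=1$. Put
\[
\beta(\theta,\tau)=\frac{N^{(d-1)/2}(\det I(\theta))^{1/2}}{|\tau|_\theta},\qquad
\ell_\theta=\int\one(|Z_{\theta,\tilde\tau}|\le a)\,\beta(\theta,\tilde\tau)\,m(d\tilde\tau).
\]
The integral is over those $\tilde\tau$ for which $(\theta,\tilde\tau)$ is a pair. Thus $\ell_\theta$ measures the set of directions compatible with the sample.

\begin{lemma}\label{load}
We have $\QQ_M\bigl(|Z|\le a,\ \ell_\theta>(1+a)V_a\bigr)\to0$.
\end{lemma}

\begin{proof}
Put $v=I^{1/2}(\theta)\tau/|\tau|_\theta$ and $y=n^{1/2}\lambda I^{1/2}(\theta)h=2\lambda N^{1/2}|\tau|_\theta\,v$. Define $\tilde v$ and $\tilde y$ in the same way. Let $d\tilde v$ be the surface measure on the Euclidean unit sphere, or the counting measure if $d=1$. Comparing volumes of cones, we find
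\begin{equation}\label{sphere}
\beta(\theta,\tilde\tau)\,m(d\tilde\tau)=(N^{1/2}|\tilde\tau|_\theta)^{d-1}d\tilde v=(1+o(1))|\tilde y|^{d-1}d\tilde v .
\end{equation}
Also, $|y-\tilde y|^2\ge|y||\tilde y||v-\tilde v|^2\ge cN|v-\tilde v|^2$.

Let $\tilde W=\tilde Z-\EE_Q\tilde Z-Z$. By Lemma~\ref{score}, $\EE_Q|\tilde\zeta-\zeta|^2\to0$ uniformly in $\tilde\tau$. Hence $\int|\tilde W|^{2d}d\QQ_M\to0$ uniformly, by Lemma~\ref{llt}(iii). Fix $0<\varepsilon\le1/7$, and call $\tilde\tau$ \emph{exceptional} for a given sample if $|\tilde W|>\varepsilon(1+|y-\tilde y|)$. Let $\ell^{\rm ex}$ be the measure \eqref{sphere} of the exceptional directions. By Markov's inequality and Fubini's theorem,
\begin{equation}\label{ex}
\int\ell^{\rm ex}\,d\QQ_M\le o(1)\int\frac{N^{(d-1)/2}\,d\tilde v}{(1+cN^{1/2}|v-\tilde v|)^{2d}}=o(1).
\end{equation}

Now let $|Z|\le a$ and $|\tilde Z|\le a$, with $\tilde\tau$ not exceptional. By \eqref{mean}, $\EE_Q\tilde Z=y-\tilde y+o(|y-\tilde y|)$. So, for large $n$,
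\[
|Z+y-\tilde y|\le a+\varepsilon+2\varepsilon|y-\tilde y| .
\]
This implies first that $|y-\tilde y|\le3$, and then that $|Z+y-\tilde y|\le a+7\varepsilon$. Hence $|\tilde y|=(1+o(1))|y|$, and the ray with direction $\tilde v$ meets the ball of radius $a+7\varepsilon$ about $Z+y$. Since $|y|\to\infty$, the directions of such rays form a spherical cap of area
\[
(1+o(1))(1+7\varepsilon/a)^{d-1}V_a\,|y|^{1-d}.
\]
By \eqref{sphere}, on the event $|Z|\le a$ we therefore have
\[
\ell_\theta\le(1+o(1))(1+7\varepsilon/a)^{d-1}V_a+\ell^{\rm ex},
\]
where $o(1)$ is nonrandom. Choose $\varepsilon$ with $(1+7\varepsilon/a)^{d-1}<1+a$ and apply \eqref{ex}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{basic}]
For a pair, define
\[
\nu_{\theta,\tau}=\frac{\beta(\theta,\tau)}{(1+a)V_a}\,\one\bigl(|Z_{\theta,\tau}|\le a,\ \ell_\theta\le(1+a)V_a\bigr).
\]
Put $\nu_{\theta,\tau}=0$ if $(\theta,\tau)$ is not a pair. By construction, $\int\nu_{\theta,\tau}\,m(d\tau)\le1$ for every $\theta$ and every sample.

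Let $\iota_\theta=\one(\|\hat\theta_n-\theta\|\ge u)$. Spheres have Lebesgue measure zero, so by Fubini's theorem $R_n(\theta)=\EE_\theta\iota_\theta$ for almost all $\theta$. For every pair, the triangle inequality gives $\iota_\theta+\iota_{\theta'}\ge1$. The reversal $(\theta,\tau)\mapsto(\theta',-\tau)$ preserves both the set of pairs and the measure $d\theta\,m(d\tau)$. Averaging the integral with its image under reversal, we get
\begin{equation}\label{sum}
\int_{A_n}w_nR_n\,d\theta\ge\iint_{\rm pairs}\int w_n(\theta)L_\theta\,\iota_\theta\,\nu_{\theta,\tau}\,d\mu^n\,d\theta\,m(d\tau)\ge\iint_{\rm pairs}S_n(\theta,\tau)\,d\theta\,m(d\tau),
\end{equation}
where
\[
S_n(\theta,\tau)=\frac12\int\min\{w_n(\theta)L_\theta,\,w_n(\theta')L_{\theta'}\}\min\{\nu_{\theta,\tau},\nu_{\theta',-\tau}\}\,d\mu^n .
\]
This quantity does not depend on the estimator.

Let $E$ be the event that $\nu_{\theta,\tau}$ and $\nu_{\theta',-\tau}$ are both positive. The reversed pair has the same $Q$, and its measure $\QQ_M$ differs only by a factor $1+o(1)$. Lemma~\ref{score}, applied to both pairs, and Lemma~\ref{llt}(iii) show that $Z_{\theta',-\tau}-Z\to0$ in $\QQ_M$-measure. The limit measure in Lemma~\ref{llt}(i) gives no mass to $\{|z|=a\}$. By Lemma~\ref{load}, again applied to both pairs, $E$ thus differs from $\{|Z|\le a\}$ by a set of $\QQ_M$-measure $o(1)$.

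A ball of radius $a$ about the origin of $v_*^\perp$ has standard normal probability at least $(2\pi)^{-(d-1)/2}e^{-a^2/2}V_a$. Since $\lambda\to1/2$, Lemma~\ref{llt}(i) yields
\[
\liminf\int_E\min\{e^{-\lambda\Lambda},e^{(1-\lambda)\Lambda}\}\,d\QQ_M\ge4(1-e^{-M/2})\,(2\pi)^{-(d-1)/2}e^{-a^2/2}V_a .
\]
We have $\beta(\theta',-\tau)/\beta(\theta,\tau)\to1$ and $2(2\pi)^{-d/2}\beta(\theta,\tau)/\sigma=b_n(\theta,\tau)$. Therefore \eqref{tilt} gives, uniformly over pairs,
\[
S_n(\theta,\tau)\ge\Bigl(\frac{(1-e^{-M/2})e^{-a^2/2}}{1+a}-o(1)\Bigr)b_n(\theta,\tau)\,\Psi_n(\theta,\theta').
\]
Insert this in \eqref{sum} and substitute $t=\theta+u\tau$. As $M$ can be arbitrarily large and $a$ arbitrarily small, \eqref{bas} follows.
\end{proof}

\end{document}
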